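\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\esp}{\operatorname{\mathbb{E}}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\comp}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Wf}{W_{\mathrm{free}}}
\newcommand{\ins}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propo}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\title[The spectrum of Wishart-type matrices]{The spectrum of Wishart-type matrices under a fourth moment condition on marginals}
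\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X_1,\dots,X_n\in\comp^d$ be independent isotropic random vectors, where $n\ge d\to\infty$. Assume that $\max_j\big||X_j|^2/d-1\big|\to0$ in probability and that the fourth powers of the one-dimensional marginals are uniformly integrable. We prove that the extreme eigenvalues of $\frac1n\sum_jX_jX_j^*$ are
\[
\big(1\pm\sqrt{d/n}\big)^2+o_{\prob}\big(\sqrt{d/n}\big).
\]
The coordinates may be dependent, and no quadratic form other than $|X_j|^2$ has to concentrate. Uniform integrability cannot be replaced by bounded fourth moments in the version of the theorem that allows any bounded $d/n$. The result follows from a nonasymptotic inequality for sums of independent, bounded, low-rank Hermitian matrices. It bounds the expected number of eigenvalues away from the spectrum of an explicit free model, essentially in terms of weak moments, and it allows summands as large as the sum.
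\end{abstract}

\maketitle

\section{Introduction}\label{sec intro}

The accuracy of a sample covariance matrix is governed by its extreme eigenvalues, and these are known precisely when the data have independent coordinates. If the $d\times n$ matrix $X$ has i.i.d.\ standardized entries with a finite fourth moment and $d/n\to\alpha\in(0,1)$, the Bai--Yin theorem \cite{BY} says that the extreme eigenvalues of $XX^*/n$ converge to $(1\pm\sqrt\alpha)^2$. Bai and Silverstein \cite{BS} proved, for linear images of such data, that the gaps of the limiting spectrum contain no eigenvalues either.

For Gaussian matrices $X_{ij}=b_{ij}g_{ij}$, bounds of this precision were obtained by Cai, Han and Zhang \cite{CHZ} and refined by Santos \cite{San}. Write $\sigma_*=\max b_{ij}$ and
\[
\sigma_C^2=\max_j\sum_ib_{ij}^2,\qquad
\sigma_\infty^2=\max_i\sum_j\sum_{l\ne i}b_{ij}^2b_{lj}^2,\qquad
\bar\sigma_\infty^2=\max_i\sum_jb_{ij}^4 .
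\]
Under a condition on the profile, the bound of \cite{San} on $\esp\norm{XX^T-\esp XX^T}$ has leading term $2\sigma_\infty+\sigma_C^2$. The same paper derives this expression from a computation on the free Fock space. That computation is our starting point, because its two terms have a meaning for arbitrary independent columns $X_j$. They correspond to $\norm{\sum_j\esp|X_j|^2X_jX_j^*}^{1/2}$ and to $\max_j|X_j|^2$. We ask whether the Fock space model still locates the spectrum when nothing is known about how the coordinates depend on each other.

There are three groups of results in this direction. The first assumes only bounds on $|X_j|$ and on the marginals $\ip{X_j}{u}$, and finds the order of magnitude of the error. Following \cite{ALPT,SV}, Tikhomirov \cite{Tik} obtained the rate $\sqrt{d/n}+\max_j|X_j|^2/n$ under $4+\varepsilon$ moments. See \cite{JMSW} for a version in terms of the effective rank of \cite{KL}. The second group finds the exact edges, but assumes that all quadratic forms in $X_j$ concentrate. This is the role of the tail projection property of Chafa\"i and Tikhomirov \cite{CT}, and of the hypotheses in the recent work \cite{QF}. The third group compares a general independent sum with a Gaussian or a free model \cite{BBvH,BvH,Tro}; see also \cite{Fock}. The comparison in \cite{BvH,Tro} requires small summands, whereas $X_jX_j^*/n$ is as large as the whole sum when $n\asymp d$. We show that assumptions of the first kind already determine where the spectrum lies.

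Let $Z_1,\dots,Z_n$ be independent random Hermitian $d\times d$ matrices such that, almost surely, $\operatorname{rank}Z_j\le k$ and $\norm{Z_j}\le R$. Let $A$ be a deterministic Hermitian matrix and set
\[
W=A+\sum_{j\in[n]}(Z_j-\esp Z_j),\qquad V=\sum_{j\in[n]}\esp Z_j^2,\qquad\sigma^2=\norm V.
\]
Fix any positive scale $\rho\ge\sigma+R$. Our parameters are the following:
\begin{align*}
&\bullet\ \zeta_j(u,v)=|\ip u{Z_jv}|+\rho^{-1}|Z_ju|\,|Z_jv|;\\
&\bullet\ L(t)=\sup_{|u|=|v|=1}\sum_{j\in[n]}\esp\big(\zeta_j(u,v)-t\big)_+^2;\\
&\bullet\ \nu^2=L(0)+\Big\|\sum_{j\in[n]}(\esp Z_j)^2\Big\|;\\
&\bullet\ m=\text{the least number of intervals of length $\rho$ that cover the spectrum of $A$}.
\end{align*}
Thus $L(0)$ is a weak variance and $L(t)$ is its Lindeberg tail. The second term of $\nu^2$ vanishes for centered summands and is at most $L(0)$ for identically distributed ones. If $Z_j\succeq0$, then $\zeta_j(u,v)\le\ip u{Z_ju}+\ip v{Z_jv}$, so that
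\begin{equation}\label{eq psd}
L(2t)\le4\sup_{|u|=1}\sum_{j\in[n]}\esp\big(\ip u{Z_ju}-t\big)_+^2.
\end{equation}
For $Z_j=X_jX_j^*$ this is a truncated fourth moment of the marginals.

The free model is an operator-valued compound free Poisson element in the sense of Speicher \cite{Spe}. Choose a measurable function $Z$ on $[0,n)$ whose restriction to $[j-1,j)$ has the law of $Z_j$. On $\mathcal H=\bigoplus_{i\ge0}L^2([0,n)^i;\comp^d)$, whose summand $i=0$ is $\comp^d$, define
\[
(\ell f)(s_1,\dots,s_{i+1})=Z(s_{i+1})f(s_1,\dots,s_i),\qquad
(\Lambda f)(s_1,\dots,s_i)=Z(s_i)f(s_1,\dots,s_i),
\]
with $\Lambda=0$ on $\comp^d$. Matrices act on $\mathcal H$ pointwise. We put
\[
\Wf=A+\ell+\ell^*+\Lambda,\qquad S=\operatorname{sp}(\Wf).
\]
Since $\ell^*\ell=V$ and $\norm\Lambda\le R$, we have $\norm{\Wf-A}\le2\sigma+R$.

\begin{thm}\label{thm main}
In the setting above, let $0<\varepsilon\le1$, $p\ge2$ and $t\ge0$. Then
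\[
\esp\#\big\{i\in[d]:\dist(\lambda_i(W),S)\ge\varepsilon\rho\big\}
\le m\,\frac{\Tr V}{\rho^2}\left\{\Big(\frac{K(\nu+t)}{\rho}\Big)^p+\frac{K\,L(t)}{\rho^2}\right\},
\]
where $K=(2kp/\varepsilon)^C$ and $C$ is a universal constant. In particular, the right-hand side with $m=1$ bounds the probability that
\[
\Big\|\sum_{j\in[n]}(Z_j-\esp Z_j)\Big\|\ge2\sigma+R+\varepsilon\rho.
\]
\end{thm}

The theorem controls the interior gaps of $S$ as well as its edges. It does not require $R\ll\sigma$, and it does not involve the covariance parameter $v$ of \cite{BBvH}. The factor $\Tr V/\rho^2\le d$ is an intrinsic dimension. We have not optimized $C$, so the choice $p\asymp\log d$ gives a nonoptimal power of the logarithm.

Our second theorem is the application to covariance estimation. Its statement concerns a sequence of models in which $d$, $n$ and the laws of the vectors may all vary.

\begin{thm}\label{thm BY}
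Let $X_1,\dots,X_n\in\comp^d$ be independent with $\esp X_jX_j^*\preceq I$, and let $\hat\Sigma=\frac1n\sum_jX_jX_j^*$. Let $r\to\infty$ be such that $\alpha=r/n$ stays bounded. Assume that $\max_j|X_j|^2\le(1+o_\prob(1))r$ and that, for some fixed $0<c<1/2$,
\begin{equation}\label{eq lindeberg}
\max_{j\in[n]}\sup_{|u|=1}\esp|\ip{X_j}u|^4\,\mathbf 1\big\{|\ip{X_j}u|\ge r^{1/2-c}\big\}\longrightarrow0.
\end{equation}
Then
\begin{equation}\label{eq cov}
\norm{\hat\Sigma-\esp\hat\Sigma}\le(1+o_\prob(1))(2\sqrt\alpha+\alpha).
\end{equation}
If in addition $r=d$, $\esp X_jX_j^*=I$ for all $j$ and $\min_j|X_j|^2\ge(1-o_\prob(1))d$, then
\[
\lambda_{\max}(\hat\Sigma)=(1+\sqrt\alpha)^2+o_\prob(\sqrt\alpha),
\]
and, provided that $n\ge d$,
\[
\lambda_{\min}(\hat\Sigma)=(1-\sqrt\alpha)^2+o_\prob(\sqrt\alpha).
\]
\end{thm}

Condition \eqref{eq lindeberg} holds whenever the variables $|\ip{X_j}u|^4$ are uniformly integrable. Hence Theorem \ref{thm BY} contains the Bai--Yin theorem, for convergence in probability, with its optimal moment assumption. Bounded fourth moments cannot replace \eqref{eq lindeberg}, by Proposition \ref{propo collision}. It was known that the Marchenko--Pastur law can hold without concentration of all quadratic forms \cite{Yas}. To our knowledge, no earlier theorem finds the edges from the marginals and the lengths alone.

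\subsection{Main ideas of the proof}

Let $G_j$ be the resolvent of $W-Z_j$ and suppose that $Z_j=X_jX_j^*$. Leave-one-out arguments, as in \cite{BS}, need to control $\ip{X_j}{G_jX_j}$. One usually conditions on $G_j$, which is why quadratic forms are assumed to concentrate. We condition on $X_j$ instead. Then $\ip{X_j}{G_jX_j}$ is a single matrix coefficient of a resolvent, and the influence of any other summand on it is measured by a marginal. This gives concentration around $\ip{X_j}{MX_j}$, where $M$ is the resolvent of $\Wf$ compressed to $\comp^d$. The latter quantity may well be random.

Such an estimate is too coarse to see one eigenvalue. As in the work of Haagerup and Thorbj\o rnsen \cite{HT}, we integrate an equation for the expected resolvent against a smooth function supported in a gap of $S$. The error term of this equation is not small in our setting. However, the part of it that is analytic in the gap integrates to zero, and what remains is proportional to the number of outliers. If $N(h)$ is the expected number of eigenvalues within distance $h$ of a point of the gap, we obtain
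\[
N(h)\le\tfrac12N(h+4\gamma)+\text{error}.
\]
An iteration of a kind familiar from elliptic regularity \cite{Gia} then removes the first term without any loss in the dimension.

\subsection{Outline of the paper}
Section \ref{sec proofs} contains the proofs of the two theorems. Section \ref{sec examples} compares them with earlier results on examples. Section \ref{sec lower} gives a converse to Theorem \ref{thm main}, which we also use for Theorem \ref{thm BY}, and shows that neither the Lindeberg term nor the dependence on the rank can be removed.

\bigskip
\textit{Notation.} The Euclidean, operator and Hilbert--Schmidt norms are $|\cdot|$, $\norm\cdot$ and $\norm\cdot_2$. Eigenvalues are counted with multiplicity, and $[n]=\{1,\dots,n\}$. The letter $C$ stands for a universal constant that may change from line to line, and $a\lesssim b$ means $a\le Cb$, unless another dependence is stated. By $o_\prob(a)$ we mean a quantity whose ratio to $a$ tends to zero in probability.

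\section{Proofs}\label{sec proofs}

By homogeneity, we assume $\rho=1$ until the end of Section \ref{sub outliers}. In particular, $\sigma,R\le1$.

\subsection{Preliminaries}

We will use the John--Nirenberg inequality for martingales \cite[Chapter III]{Gar}.

\begin{lemma}\label{lemma JN}
Let $d_1,\dots,d_n$ be martingale differences for a filtration $(\mathcal F_i)$. If almost surely $\esp[\sum_{j\ge i}|d_j|^2\mid\mathcal F_i]\le b^2$ for every $i\in[n]$, then $(\esp|\sum_jd_j|^p)^{1/p}\le Cpb$ for all $p\ge2$.
\end{lemma}

Put $V_j=\esp Z_j^2$. Since $|Z_ju|^2\le\zeta_j(u,u)$, we have $\norm{V_j}\le\nu$. Suppose that $C_j=\esp Z_jU_jZ_j$ for random matrices with $\norm{U_j}\le1$. Then $|\ip a{C_jb}|\le|V_j^{1/2}a||V_j^{1/2}b|$, and therefore
\begin{equation}\label{eq sandwich}
\Big\|\sum_jC_j\Big\|\le1,\qquad\Big\|\sum_jC_jC_j^*\Big\|\le\nu,\qquad\Big\|\sum_jC_j^*C_j\Big\|\le\nu.
\end{equation}

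Let $\iota:\comp^d\to\mathcal H$ be the inclusion. For $z\notin S$, set
\[
M=M(z)=\iota^*(z-\Wf)^{-1}\iota,\qquad\delta_z=\min\{1,\dist(z,S)\}.
\]

\begin{lemma}\label{lemma free}
There are matrices $M_j(z)$, determined by $Z_j$ and almost surely analytic on $\comp\setminus S$, with $\norm{M_j}\le\delta_z^{-1}$ and
\begin{gather}
T_j:=(I-Z_jM)^{-1}Z_j=Z_j+Z_jM_jZ_j,\label{eq T}\\
M^{-1}=z-A-\sum_j\esp(T_j-Z_j).\label{eq dyson}
\end{gather}
For deterministic $B$, let $\mathcal S_j(B)=\esp T_jBT_j$, $\mathcal S=\sum_j\mathcal S_j$ and $\mathcal L(B)=B-M\mathcal S(B)M$. Then $\norm B\le5\delta_z^{-4}\norm{\mathcal L(B)}$. Moreover, there is an analytic matrix function $Q$ on $\comp\setminus S$ such that $\norm Q\le5\delta_z^{-4}$ and $\Tr B=\Tr(Q\mathcal L(B))$ for all $B$.
\end{lemma}

\begin{proof}
Singling out the variable $s_1$ gives $\mathcal H=\comp^d\oplus L^2([0,n);\mathcal H)$. The compression $W'$ of $\Wf$ to the second summand acts on the fiber over $s$ as
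\[
W'_s=\Wf+\iota Z(s)\iota^*,
\]
and the off-diagonal block maps $u$ to the function $s\mapsto\iota Z(s)u$. The operator $W'$ commutes with multiplication by indicators of subsets of $[0,n)$, so it has no eigenvalue of finite multiplicity. Its spectrum thus equals its essential spectrum, which is contained in $S$ by Weyl's theorem on finite rank perturbations. Hence $\operatorname{sp}(W'_s)\subset S$ for almost every $s$, and we may define
\[
M_j=\iota^*(z-\Wf-\iota Z_j\iota^*)^{-1}\iota.
\]
The resolvent identity gives $M_j=M+M_jZ_jM$, that is, $(I+Z_jM_j)(I-Z_jM)=I$. This proves \eqref{eq T}. Equation \eqref{eq dyson} is the Schur complement formula for the decomposition above.

Replace $A$ by $A+hB$ with $B$ Hermitian, and differentiate at $h=0$. The derivative of $M$ is
\[
\mathcal D(B)=\iota^*(z-\Wf)^{-1}B(z-\Wf)^{-1}\iota,
\]
and that of $T_j$ is $T_j\mathcal D(B)T_j$. So \eqref{eq dyson} yields
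\[
\mathcal D(B)=M\big(B+\mathcal S\mathcal D(B)\big)M,
\]
which extends to all $B$ by linearity. It follows that $\mathcal L\circ(\mathrm{id}+\mathcal D\mathcal S)=\mathrm{id}$, and hence $\mathcal L^{-1}=\mathrm{id}+\mathcal D\mathcal S$. For the operator norm, $\norm{\mathcal D}\le\delta_z^{-2}$, while $\norm{\mathcal S}\le4\delta_z^{-2}$ by \eqref{eq sandwich}. Finally, take $Q=I+\mathcal S\mathcal D(I)$. Then $MQM=\mathcal D(I)$, so $Q-\mathcal S(MQM)=I$. The trace identity follows from $\Tr(B'\mathcal S(B))=\Tr(\mathcal S(B')B)$.
\end{proof}

Let $\Pi_j$ be the projection onto the range of $Z_j$. By \eqref{eq T},
\begin{equation}\label{eq Tbounds}
T_j=\Pi_jT_j\Pi_j,\qquad|T_ju|\le2\delta_z^{-1}|Z_ju|,\qquad|T_j^*u|\le2\delta_z^{-1}|Z_ju|.
\end{equation}
The matrix $W_j=W-Z_j$ is independent of $Z_j$. For nonreal $z$ we write
\[
G=(z-W)^{-1},\quad G_j=(z-W_j)^{-1},\quad D=G-M,\quad D_j=G_j-M,
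\]
and
\begin{equation}\label{eq Delta}
\Delta_j=G-G_j=GZ_jG_j=G_jZ_jG_j+G_jZ_jGZ_jG_j.
\end{equation}
Both parts of the proof rest on the following exact identity.

\begin{lemma}\label{lemma master}
Let $\tau_j=\esp T_j$ and $F_j=T_jD_jT_jD_j(I+Z_jG)$. Then
\[
\mathcal L(\esp D)=M\sum_j\big(\esp F_j-\tau_j\esp\Delta_j-\mathcal S_j(\esp\Delta_j)M\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq dyson}, $D=M\sum_j(Z_j-\tau_j)G$. From $G=G_j+G_jZ_jG$ we get $(I-Z_jM)Z_jG=Z_jG_j+Z_jD_jZ_jG$, so
\[
Z_jG=T_jG_j+T_jD_jZ_jG.
\]
Substituting this equation into itself gives $Z_jG=T_jG_j+T_jD_jT_jM+F_j$. By independence, $\esp T_jG_j=\tau_j\esp G_j$ and $\esp T_jD_jT_j=\mathcal S_j(\esp D-\esp\Delta_j)$. The identity follows.
\end{proof}

\subsection{The bulk part}\label{sub bulk}

Fix $0<\eta\le1$ and let $|\im z|\ge\eta$. In this subsection, $K$ denotes a quantity of the form $(2k/\eta)^C$. Our goal is the next estimate.

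\begin{propo}\label{propo bulk}
Let $a,b$ be deterministic unit vectors, $p\ge2$ and $t\ge0$. If $\tilde D$ is any of $D,D_1,\dots,D_n$, then
\[
\prob\big(|\ip a{\tilde Db}|\ge\eta\big)\le\big(Kp(\nu+t)\big)^p+KL(t).
\]
\end{propo}

We may assume that $\nu\le(\eta/2k)^{C_0}$ for a large universal $C_0$, since otherwise the right-hand side exceeds $1$ for a suitable $K$. We first bound the influences of the summands.

\begin{lemma}\label{lemma influence}
If $\nu\le\eta^2/4$, then for unit vectors $a,b$,
\begin{gather}
\sum_j\esp|Z_jG_jb|^2\le4\eta^{-2},\qquad\sum_j\esp|\Delta_jb|^2\le4\eta^{-4},\label{eq infl1}\\
\sum_j\esp\big(|\ip a{\Delta_jb}|-6t\eta^{-3}\big)_+^2\le27\eta^{-8}L(t).\label{eq infl2}
\end{gather}
The same holds, with the sums restricted to $J\subset[n]$, if $W$ is replaced by $A'+\sum_{j\in J}Z_j$ for any deterministic Hermitian $A'$.
\end{lemma}

\begin{proof}
Let $x^2=\sum_j\esp|Z_jG_jb|^2=\sum_j\esp|V_j^{1/2}G_jb|^2$. We have $G_j=G-\Delta_j$ and $|\Delta_jb|\le\eta^{-1}|Z_jG_jb|$. By the triangle inequality,
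\[
x\le\big(\esp\ip{Gb}{VGb}\big)^{1/2}+\sqrt\nu\,\eta^{-1}x\le\eta^{-1}+x/2,
\]
which gives \eqref{eq infl1}.

By \eqref{eq Delta}, $|\ip a{\Delta_jb}|\le\eta^{-1}\zeta_j(G_j^*a,G_jb)$. The law of the right-hand side does not change if we replace $\zeta_j$ by the function $\zeta_j'$ built from an independent copy $(Z'_j)$ of $(Z_j)$. Now
\[
\zeta_j'(G_j^*a,G_jb)\le\zeta_j'(G^*a,Gb)+\zeta_j'(\Delta_j^*a,Gb)+\zeta_j'(G_j^*a,\Delta_jb).
\]
Each pair $(u,v)$ on the right satisfies $|u||v|\le2\eta^{-2}$, so
\[
\big(\zeta_j'(u,v)-2t\eta^{-2}\big)_+\le|u||v|\big(\zeta_j'(u/|u|,v/|v|)-t\big)_+.
\]
We condition on $(Z_j)$. The first pair does not depend on $j$, so we apply the definition of $L(t)$ to the whole sum. For the other two pairs we apply it to each term. This gives
\[
\sum_j\esp\big(\zeta_j'(G_j^*a,G_jb)-6t\eta^{-2}\big)_+^2
\le3L(t)\Big(\eta^{-4}+\eta^{-2}\sum_j\esp\big(|\Delta_j^*a|^2+|\Delta_jb|^2\big)\Big).
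\]
By \eqref{eq infl1} at $z$ and $\bar z$, this is at most $27\eta^{-6}L(t)$. The argument uses nothing about the deterministic part of $W$, which proves the last assertion too.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propo bulk}]
\textit{Step 1: fluctuations.} Let $\esp_j$ be the conditional expectation given $Z_1,\dots,Z_j$, and let $\xi_j=\ip a{\Delta_jb}$. As $G_j$ does not depend on $Z_j$,
\[
\ip a{(G-\esp G)b}=\sum_j(\esp_j-\esp_{j-1})\xi_j.
\]
Write $\xi_j=\xi_j'+\xi_j''$, where $|\xi'_j|=\min\{|\xi_j|,6t\eta^{-3}\}$ and $|\xi_j''|=(|\xi_j|-6t\eta^{-3})_+$. Let $d_j'$ and $d_j''$ be the corresponding martingale differences. By \eqref{eq infl2}, $\esp|\sum_jd_j''|^2\le KL(t)$. Also $|d_j'|\le Kt$. Applying \eqref{eq infl2} with $t=0$ conditionally on $Z_1,\dots,Z_i$, we get $\esp_i\sum_{j>i}|d_j'|^2\le K\nu^2$. Lemma \ref{lemma JN} and Markov's inequality yield
\begin{equation}\label{eq fluct}
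\prob\big(|\ip a{(G-\esp G)b}|\ge\eta/2\big)\le\big(Kp(\nu+t)\big)^p+KL(t).
\end{equation}
The case $t=0$ also shows that $\operatorname{Var}\ip a{Gb}\le K\nu^2$. Both bounds hold for $G_j$ as well, and \eqref{eq infl2} gives $\norm{\esp\Delta_j}\le K\nu$. It remains to prove
\begin{equation}\label{eq bias}
\theta:=\norm{\esp D}\le K\sqrt\nu,
\end{equation}
for then $\norm{\esp\tilde D}\le\eta/2$ when $C_0$ is large.

\textit{Step 2: the mean.} We estimate the three sums in Lemma \ref{lemma master}. By \eqref{eq sandwich} and \eqref{eq T}, we have $\norm{\sum_j\tau_j\tau_j^*}\le K\nu$. The Cauchy--Schwarz inequality, \eqref{eq infl1} and \eqref{eq sandwich} then give
\[
\Big\|\sum_j\tau_j\esp\Delta_j\Big\|\le K\sqrt\nu,\qquad\Big\|\sum_j\mathcal S_j(\esp\Delta_j)\Big\|\le K\nu.
\]
For the remaining sum, put
\[
\bar D_j=\esp D_j,\qquad g_j=\norm{\Pi_j(G_j-\esp G_j)\Pi_j},\qquad e_j=\norm{\Pi_jD_j\Pi_j}.
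\]
Note that $\norm{\bar D_j}\le\theta+K\nu$ and $g_j\le2/\eta$. Given $Z_j$, the matrix defining $g_j$ has at most $k^2$ coefficients in a fixed basis of the range of $Z_j$. By Step 1,
\[
\esp[g_j^2\mid Z_j]\le K\nu^2,\qquad\esp[e_j^4\mid Z_j]\le K(\theta^4+\nu^2).
\]
By independence,
\[
\esp F_j=\esp T_j\bar D_jT_j\bar D_j+\esp T_j(G_j-\esp G_j)T_jD_j+\esp T_jD_jT_jD_jZ_jG.
\]
Using \eqref{eq Tbounds} and $Z_jG=(I+Z_jG)Z_jG_j$, we obtain
\[
|\ip a{\esp F_jb}|\le K\esp|Z_ja|\Big(\norm{\bar D_j}\,|Z_j\bar D_jb|+g_j|Z_jD_jb|+e_j^2|Z_jG_jb|\Big).
\]
Here $\sum_j\esp|Z_ja|^2\le1$. Moreover, \eqref{eq infl1} and $\bar D_j=\esp D-\esp\Delta_j$ imply
\[
\sum_j\esp|Z_j\bar D_jb|^2\le2\theta^2+K\nu,\qquad\sum_j\esp\big(|Z_jD_jb|^2+|Z_jG_jb|^2\big)\le K.
\]
We apply Cauchy--Schwarz, keeping $g_j$ and $e_j^2$ together with $|Z_ja|$, and find $\norm{\sum_j\esp F_j}\le K(\theta^2+\nu)$.

Lemmas \ref{lemma free} and \ref{lemma master} now show that
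\[
\theta(z)\le K_0\big(\theta(z)^2+\sqrt\nu\big),
\]
with the same $K_0=(2k/\eta)^C$ for all $|\im z|\ge\eta$. We may assume $4K_0^2\sqrt\nu<1$, and then $\theta$ never takes the value $1/(2K_0)$. As $\theta$ is continuous and tends to $0$ when $|\im z|\to\infty$, it stays below this value. Hence $\theta\le2K_0\sqrt\nu$, which is \eqref{eq bias}.
\end{proof}

\subsection{The outlier part}\label{sub outliers}

Let $E\in\mathbb R$ satisfy $\dist(E,S)\ge\varepsilon$. After a shift of $A$ we may take $E=0$. Let $N(h)$ be the expected number of eigenvalues of $W$ in $[-h,h]$. The key to Theorem \ref{thm main} is the following inequality.

\begin{propo}\label{propo step}
There is a universal $C_1\ge1$ such that, whenever $h,\gamma>0$ and $h+4\gamma\le3\varepsilon/4$,
\[
N(h)\le\frac12N(h+4\gamma)+\Tr V\Big\{\big((k/\gamma)^{C_1}p(\nu+t)\big)^p+(k/\gamma)^{C_1}L(t)\Big\}.
\]
\end{propo}

We first deduce the theorem.

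\begin{proof}[Proof of Theorem \ref{thm main}]
Define $q<1$ by $q^{-C_1p}=3/2$, so that $1-q\gtrsim1/p$. Take
\[
\gamma_i=\varepsilon(1-q)q^i/16,\qquad h_0=\varepsilon/2,\qquad h_{i+1}=h_i+4\gamma_i\le3\varepsilon/4.
\]
The error term of Proposition \ref{propo step} at step $i$ is at most $(3/2)^i$ times the one at step $0$. Since $N\le d$ and $\sum_i(3/4)^i=4$, iteration gives
\begin{equation}\label{eq local}
N(\varepsilon/2)\le\Tr V\big\{(K(\nu+t))^p+KL(t)\big\},\qquad K=(2kp/\varepsilon)^C.
\end{equation}

The set $\{x\in\mathbb R:\varepsilon\le\dist(x,S)\le2\}$ lies within distance $4$ of the spectrum of $A$. It is therefore covered by $Cm/\varepsilon$ intervals of length $\varepsilon$ centered at its own points, and \eqref{eq local} applies to each. For the set $\{2^i\le\dist(x,S)\le2^{i+1}\}$ with $i\ge1$, we use the same result with $\rho=2^i$ and $\varepsilon=1$. Increasing $\rho$ does not increase $\nu$, $L$ or $m$, so the bound gains a factor $4^{-i}$. We sum over $i$ and enlarge $C$. The last assertion is the case $A=0$, in which $S\subset[-2\sigma-R,2\sigma+R]$.
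\end{proof}

\begin{proof}[Proof of Proposition \ref{propo step}]
Here $\kappa$ denotes a quantity of the form $\gamma^{-C}$; note that $\gamma\le\varepsilon/5$. We use a parameter $\eta\le\gamma^2/4$, which will be a large universal power of $\gamma$. No $\kappa$ depends on $\eta$. Set
\[
\beta=\big(Kp(\nu+t)\big)^p+KL(t),\qquad K=(2k/\eta)^C,
\]
with $C$ large enough. It suffices to show that
\begin{equation}\label{eq goal}
N(h)\le\tfrac12N'+\kappa\beta\Tr V,\qquad N':=N(h+4\gamma).
\end{equation}
We need three spectral projections:
\[
P=\mathbf 1\{|W|\le h+2\gamma\},\quad P_j=\mathbf 1\{|W_j|\le h+3\gamma\},\quad P'=\mathbf 1\{|W|\le h+4\gamma\}.
\]

\textit{Step 1: a rough bound.} We have $A^2+V=\iota^*\Wf^2\iota\succeq\varepsilon^2I$. Hence
\[
\varepsilon\norm{P'}_2\le\norm{AP'}_2+\sqrt{\Tr V}\le\tfrac34\varepsilon\norm{P'}_2+\norm{W-A}_2+\sqrt{\Tr V}.
\]
As $\esp\norm{W-A}_2^2\le\Tr V$, this gives $N'\le64\varepsilon^{-2}\Tr V$. If $\nu>\eta$, then $\beta\ge1$ and \eqref{eq goal} follows. From now on, $\nu\le\eta$.

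\textit{Step 2: outliers of $W_j$ and of $W$.} If $Wu=\lambda u$ and $W_jv=\mu v$, then $(\lambda-\mu)\ip uv=\ip u{Z_jv}$. Summing squares over eigenbases, we get
\begin{equation}\label{eq DK}
\norm{P(I-P_j)}_2\le\gamma^{-1}\norm{PZ_j}_2,\qquad\norm{P_j(I-P')}_2\le\gamma^{-1}\norm{P_jZ_j}_2.
\end{equation}
Let $w^2=\sum_j\esp\norm{P_jZ_j}_2^2$. For deterministic matrices $C_j$, the second inequality implies
\[
\Big(\sum_j\esp\norm{P_jC_j}_2^2\Big)^{1/2}\le\Big\|\sum_jC_jC_j^*\Big\|^{1/2}\sqrt{N'}+\gamma^{-1}w\max_j\norm{C_j}.
\]
For $C_j=V_j^{1/2}$ the left-hand side equals $w$ by independence, and the last term is at most $w/2$. We conclude that
\begin{equation}\label{eq compare}
\sum_j\esp\norm{P_jZ_j}_2^2\le4N',\qquad\sum_j\esp\norm{P_jC_j}_2^2\le\kappa\Big\|\sum_jC_jC_j^*\Big\|N'.
\end{equation}

\textit{Step 3: an integral formula.} Let $\mathcal R=\{z=x+iy:|x|\le3\varepsilon/4,\ |y|\le\gamma\}$. This rectangle is at distance at least $\varepsilon/4$ from $S$. So $M$ and $H:=QM$ are analytic near $\mathcal R$, and their norms and Lipschitz constants on $\mathcal R$ are at most $\kappa$. By Lemmas \ref{lemma free} and \ref{lemma master},
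\[
\Tr\esp D=\sum_j\esp(\Phi_j-\Psi_j),\qquad\Phi_j=\Tr(HF_j),\qquad\Psi_j=\Tr(B_j\Delta_j),
\]
where $B_j=H\tau_j+\mathcal S_j(MH)$ is deterministic and analytic near $\mathcal R$. By \eqref{eq sandwich} and \eqref{eq T},
\begin{equation}\label{eq B}
\Big\|\sum_jB_jB_j^*\Big\|+\Big\|\sum_jB_j^*B_j\Big\|\le\kappa\nu\quad\text{on }\mathcal R.
\end{equation}

Choose a smooth $f\ge0$ that equals $1$ on $[-h,h]$, vanishes outside $[-h-\gamma,h+\gamma]$, and has $|f^{(l)}|\lesssim\gamma^{-l}$ for $l\le5$. Let $\chi$ be a fixed smooth function that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Define
\[
\tilde f(x+iy)=\chi(y/\gamma)\sum_{l=0}^4f^{(l)}(x)\frac{(iy)^l}{l!},\qquad
\mathcal J(\varphi)=-\frac1\pi\int\bar\partial\tilde f(z)\,\varphi(z)\,dx\,dy.
\]
Then $|\bar\partial\tilde f|\le\kappa y^4$. By the Cauchy--Pompeiu formula, $\mathcal J((z-\lambda)^{-1})=f(\lambda)$ for real $\lambda$, and $\mathcal J(\varphi)=0$ if $\varphi$ is analytic near the support of $\tilde f$. Therefore
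\begin{equation}\label{eq HS}
N(h)\le\esp\Tr f(W)=\mathcal J(\Tr\esp D)=\sum_j\esp\big(\mathcal J(\Phi_j)-\mathcal J(\Psi_j)\big).
\end{equation}
Fubini's theorem applies because $\Phi_j$ and $\Psi_j$ are $O(|y|^{-3})$.

We split the resolvents as
\[
G^\out=PG,\quad G^\ins=G-G^\out,\qquad G_j^\out=P_jG_j,\quad G_j^\ins=G_j-G_j^\out,
\]
and put $D_j^\ins=G_j^\ins-M$. Write $\Psi_j$ using the last expression in \eqref{eq Delta}. Let $\Phi_j^\ins$ and $\Psi_j^\ins$ be obtained from $\Phi_j$ and $\Psi_j$ by replacing $G,G_j,D_j$ with $G^\ins,G_j^\ins,D_j^\ins$. These two functions are analytic near the support of $\tilde f$, so $\mathcal J$ vanishes on them.

\textit{Step 4: a good event.} Let $\mathcal G_j$ be the event that
\[
\norm{\Pi_jD_j\Pi_j}+\norm{\Pi_jD_jH\Pi_j}\le\eta\quad\text{for all $z\in\mathcal R$ with }|y|\ge\eta.
\]
Both matrices are $\kappa\eta^{-2}$-Lipschitz on each half of this region. Given $Z_j$, it is thus enough to bound $2k^2$ coefficients of $D_j$ between fixed unit vectors by $\eta/(\kappa k)$, at each point of a net of size $\eta^{-C}$. Proposition \ref{propo bulk} and a union bound give
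\begin{equation}\label{eq bad}
\prob(\mathcal G_j^c\mid Z_j)\le\beta.
\end{equation}

Assume for the rest of this step that $\mathcal G_j$ occurs. Using $\norm{D_j}\le2/|y|$ when $|y|<\eta$, we have for all nonreal $z\in\mathcal R$
\begin{equation}\label{eq good1}
\norm{\Pi_jD_j\Pi_j}+\norm{\Pi_jD_jH\Pi_j}\le\kappa\eta y^{-2}.
\end{equation}
If $u$ is a unit vector in the range of $\Pi_j$, the spectral theorem gives
\[
\frac\pi2\ip u{P_ju}\le\int_{|x|\le3\varepsilon/4}|\im\ip u{G_j(x+i\eta)u}|\,dx\le\kappa\eta,
\]
because $|\im\ip u{M(x+i\eta)u}|\le16\eta/\varepsilon^2$. Consequently $\norm{\Pi_jG_j^\out\Pi_j}\le\kappa\eta/|y|$. It follows that
\begin{equation}\label{eq good2}
\norm{\Pi_jD_j^\ins(z)\Pi_j}\le\kappa\sqrt\eta\quad\text{for all $z\in\mathcal R$ with }|x|\le h+2\gamma.
\end{equation}
Indeed, this is immediate for $|y|\ge\sqrt\eta$. It extends to smaller $|y|$, including $y=0$, since $D_j^\ins$ is $\kappa$-Lipschitz on this set.

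Now let $Wu=\lambda u$ with $|\lambda|\le h+2\gamma$. Then $u=P_ju+G_j^\ins(\lambda)Z_ju$. Multiplying by $Z_j$ and using \eqref{eq T} at $z=\lambda$, we get
\[
Z_ju=T_jP_ju+T_jD_j^\ins(\lambda)Z_ju.
\]
By \eqref{eq good2}, the last term has length at most $|Z_ju|/2$ once $\eta$ is a large enough power of $\gamma$. Hence $|Z_ju|\le\kappa|Z_jP_ju|$. We sum over an eigenbasis of the range of $P$, and then use \eqref{eq DK}, to obtain
\begin{equation}\label{eq good3}
\norm{PZ_j}_2\le\kappa\norm{P_jZ_j}_2,\qquad\norm{PHZ_j}_2\le\norm{P_jHZ_j}_2+\kappa\norm{P_jZ_j}_2.
\end{equation}

\textit{Step 5: the nonanalytic terms.} Let $z$ be a nonreal point in the support of $\tilde f$. For any matrices $Y_1,Y_2,Y_3$,
\begin{equation}\label{eq flank}
|\Tr(Y_1G_j^\out Y_2Y_3)|\le|y|^{-1}\norm{Y_1P_j}_2\norm{P_jY_2}_2\norm{Y_3},
\end{equation}
and likewise for $G^\out$ and $P$. By telescoping,
\begin{align*}
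\Phi_j-\Phi_j^\ins={}&\Tr(HT_jG_j^\out T_jD_j)+\Tr(HT_jD_j^\ins T_jG_j^\out)+\Tr(HT_jG_j^\out T_jD_jZ_jG)\\
&+\Tr(HT_jD_j^\ins T_jG_j^\out Z_jG)+\Tr(HT_jD_j^\ins T_jD_j^\ins Z_jG^\out).
\end{align*}
In each trace, read cyclically, the factor marked ``out'' has $T_j$ or $Z_j$ on its left, and $T_j$, $Z_j$ or $HT_j$ on its right. By \eqref{eq Tbounds}, the rest of the product contains one of the compressions in \eqref{eq good1} or \eqref{eq good2}. Thus \eqref{eq flank} and \eqref{eq good3} give
\[
|\Phi_j-\Phi_j^\ins|\le\kappa\sqrt\eta\,y^{-4}\big(\norm{P_jZ_j}_2^2+\norm{P_jHZ_j}_2^2\big)\quad\text{on }\mathcal G_j.
\]
On $\mathcal G_j^c$ we use instead $|\Phi_j|\le\kappa|y|^{-3}\norm{Z_j}_2^2$, which holds because $F_j$ contains two factors $T_j$.

The same telescoping for $\Psi_j$ gives, on the whole probability space,
\[
|\Psi_j-\Psi_j^\ins|\lesssim|y|^{-3}\Big(\norm{P_jZ_j}_2\big(\norm{P_jB_j}_2+\norm{P_jB_j^*}_2\big)+\norm{B_j}\,\norm{PZ_j}_2^2\Big).
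\]
Here $\norm{PZ_j}_2^2\le\kappa\norm{P_jZ_j}_2^2+\norm{Z_j}_2^2\mathbf 1_{\mathcal G_j^c}$ by \eqref{eq good3}.

We insert these bounds in \eqref{eq HS}, where $|\bar\partial\tilde f|\le\kappa y^4$ cancels the powers of $y$. For each fixed $z$ we sum over $j$ by means of Cauchy--Schwarz, \eqref{eq compare} and \eqref{eq B}, noting that $\esp\norm{P_jHZ_j}_2^2=\esp\norm{P_jHV_j^{1/2}}_2^2$. By \eqref{eq bad}, $\sum_j\esp\norm{Z_j}_2^2\mathbf 1_{\mathcal G_j^c}\le\beta\Tr V$. The result is
\[
N(h)\le\kappa(\sqrt\eta+\sqrt\nu)N'+\kappa\beta\Tr V.
\]
Since $\nu\le\eta$, this proves \eqref{eq goal} when $\eta$ is a large enough universal power of $\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm BY}}

In this proof, constants may depend on the upper bound for $\alpha$. Choose $\varepsilon_r\to0$ so slowly that the events $\mathcal E_j=\{|X_j|^2\le(1+\varepsilon_r)r\}$ all occur with probability tending to $1$. Under the additional assumptions of the theorem, we also include the condition $|X_j|^2\ge(1-\varepsilon_r)r$ in $\mathcal E_j$. By independence, $\sum_j\prob(\mathcal E_j^c)\to0$. Take
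\[
Z_j=\tfrac1nX_jX_j^*\mathbf 1_{\mathcal E_j},\qquad A=0,\qquad R=(1+\varepsilon_r)\alpha,\qquad\rho=\sqrt R+R\asymp\sqrt\alpha.
\]
Then $V\preceq R\sum_j\esp Z_j\preceq RI$ and $\Tr V/\rho^2\le nR\lesssim r$.

By \eqref{eq lindeberg}, $\esp|\ip{X_j}u|^4\le r^{1-2c}+o(1)$ uniformly in $j$ and in the unit vector $u$. By Cauchy--Schwarz,
\[
\Big\|\esp\hat\Sigma-\sum_j\esp Z_j\Big\|\lesssim\Big(\frac{r^{1-2c}}n\sum_j\prob(\mathcal E_j^c)\Big)^{1/2}=o(\sqrt\alpha).
\]
Hence $\norm{\hat\Sigma-\esp\hat\Sigma-W}=o_\prob(\sqrt\alpha)$. Let $t=2r^{1-2c}/n$. From \eqref{eq psd}, \eqref{eq lindeberg} and $\norm{\esp Z_j}\le1/n$ we get
\[
(\nu+t)/\rho\lesssim r^{-c},\qquad L(t)/\rho^2=o(1/r).
\]
Theorem \ref{thm main} with $p=2/c$ and any fixed $\varepsilon$ shows that every eigenvalue of $W$ lies within $o_\prob(\sqrt\alpha)$ of $S$. As $\norm\Wf\le2\sqrt R+R$, this proves \eqref{eq cov} and the upper bound on $\lambda_{\max}(\hat\Sigma)$.

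Next let $\alpha\le1$. For $b>0$, the operator $\Lambda+b$ is positive and invertible. Completing the square gives
\[
\Wf+b\succeq-\ell^*(\Lambda+b)^{-1}\ell=-\sum_j\esp Z_j(Z_j+b)^{-1}Z_j\succeq-\frac R{R+b}.
\]
With $b=(1+\varepsilon)\sqrt\alpha-\alpha$, we find $\min S\ge\alpha-(2+\varepsilon+o(1))\sqrt\alpha$. This proves the lower bound on $\lambda_{\min}(\hat\Sigma)$.

It remains to show that both edges are reached under the additional assumptions. Passing to a subsequence, we assume that $\alpha\to\alpha_0\ge0$. Put $U=\ell/\sqrt\alpha$ and $\tilde W=\Wf/\sqrt\alpha$. Each nonzero $Z_j$ has trace $(1+O(\varepsilon_r))\alpha$, so
\[
\norm{U^*U-I}\to0,\qquad\norm{(\Lambda-\alpha)U}=o(\alpha).
\]
Therefore $\tilde W\iota=U\iota$ and, for every fixed $i\ge1$,
\[
\tilde WU^i\iota=U^{i+1}\iota+\sqrt{\alpha_0}\,U^i\iota+U^{i-1}\iota+o(1)
\]
in norm. Also $\iota^*U^i\iota=0$ for $i\ge1$. Let $J$ be the Jacobi matrix with diagonal $(0,\sqrt{\alpha_0},\sqrt{\alpha_0},\dots)$ and off-diagonal entries $1$. For any unit vectors $u$, the moments of the spectral measure of $\tilde W$ at $\iota u$ thus converge to those of $J$ at its first basis vector. The support of the latter measure is the spectrum of $J$, which contains $[\sqrt{\alpha_0}-2,\sqrt{\alpha_0}+2]$. So each fixed neighborhood of $\sqrt{\alpha_0}\pm2$ has mass bounded away from zero. Since $\nu/\rho\to0$, Proposition \ref{propo converse} below shows that it contains an eigenvalue of $W/\sqrt\alpha$ with probability tending to $1$. \qed

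\section{Examples}\label{sec examples}

We begin with the model of \cite{CHZ,San}. The leading term in \cite{CHZ} is $2\sigma_R\sigma_C+\sigma_C^2$, where $\sigma_R^2=\max_i\sum_jb_{ij}^2$. In \cite[Theorem 1.1]{San} it is $2\max\{1,\beta_\infty\}\sigma_\infty+\sigma_C^2$, for a ratio $\beta_\infty$ that depends on the profile. The bound deduced there from \cite{BBvH} has no factor $\beta_\infty$, but its error term involves $\sigma_R$.

\begin{exa}
Let $X_{ij}=b_{ij}\xi_{ij}$, where the columns $\xi_j$ are independent. Suppose that they are either standard Gaussian vectors, or isotropic vectors of possibly dependent signs with uniformly subgaussian marginals. In this example constants may depend on the subgaussian constant. Let $l=\log(2nd)$ and $0<\varepsilon\le1$. Then, for every profile, with probability at least $1-1/(nd)$,
\begin{equation}\label{eq profile}
\norm{XX^T-\esp XX^T}\le(1+\varepsilon)(2\sigma_\infty+\sigma_C^2)+(Cl/\varepsilon)^C\bar\sigma_\infty.
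\end{equation}
To see this, take $R=(\sigma_C+2\sigma_*\sqrt l)^2$ and $Z_j=X_jX_j^T\mathbf 1\{|X_j|^2\le R\}$. Sign vectors are never truncated. For Gaussian vectors, truncation occurs with total probability at most $1/(4nd)$ and changes the mean by $O(\bar\sigma_\infty)$. In both cases $\esp Z_j$ is diagonal and $\sigma^2\le\sigma_\infty^2+3\bar\sigma_\infty^2$. By convexity, $\sum_j(\sum_ib_{ij}^2|u_i|^2)^2\le\bar\sigma_\infty^2$ for unit $u$. So \eqref{eq psd} gives
\[
\nu\lesssim\bar\sigma_\infty,\qquad L(t)\lesssim\bar\sigma_\infty^2e^{-t/(C\sigma_*^2)}.
\]
Apply Theorem \ref{thm main} with $p=4l$, $t=C\sigma_*^2l$ and $\rho=\sigma+R+eK(\nu+t+\bar\sigma_\infty)$. Since $\sigma_*^2\le\bar\sigma_\infty$, we obtain \eqref{eq profile} after adjusting $\varepsilon$.

The only parameter in the error term is the fourth moment $\bar\sigma_\infty$. The power of the logarithm is worse than in \cite{San}.
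\end{exa}

\begin{exa}\label{exa moments}
Let $X_j$ be isotropic with $|X_j|^2=d$. By Markov's inequality, \eqref{eq lindeberg} holds with $r=d$ as soon as
\begin{equation}\label{eq qmoment}
\max_j\sup_{|u|=1}\esp|\ip{X_j}u|^q\le d^{q/2-2-c'}
\end{equation}
for some fixed $q>4$ and $c'>0$. The moments may thus grow polynomially. Theorem \ref{thm BY} applies, for instance, to vectors of $6$-wise independent uniform signs. It also applies to $(e^{2\pi il\omega})_{l\in\Gamma}$, where $\omega$ is uniform on $[0,1]$ and $\Gamma$ is a set of $d$ integers with bounded $\Lambda(q)$ constant for some fixed $q>4$.
\end{exa}

\begin{exa}
Let the $X_j$ be independent copies of $X=\sqrt d\,x_1\otimes\dots\otimes x_l$, where the $x_i$ are independent and uniform on the unit sphere of $\comp^b$, $b\ge2$ and $d=b^l$. Ambainis, Harrow and Hastings \cite{AHH} found the largest eigenvalue in this model for large $b$. The matrix $\esp(x_ix_i^*)^{\otimes4}$ is the projection onto the symmetric tensors divided by $\binom{b+3}4$, and $\binom{b+3}4\ge b^{9/4}$. Therefore
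\[
\esp|\ip Xu|^8\le d^4\binom{b+3}4^{-l}\le d^{7/4},
\]
which is \eqref{eq qmoment} with $q=8$. So the conclusions of Theorem \ref{thm BY} hold whenever $d\to\infty$ and $d/n$ is bounded, even for $b=2$. In that case quadratic forms do not concentrate. If $P$ projects the first factor onto a line, then $|PX|^2/d$ is uniform on $[0,1]$.
\end{exa}

The last example concerns small summands.

\begin{exa}\label{exa series}
Let $W=A+\sum_j\epsilon_jA_j$, where the $\epsilon_j$ are independent uniform signs and the $A_j$ are Hermitian of rank at most $k$. Let $w^2=\sup_{|u|=|v|=1}\sum_j|\ip u{A_jv}|^2$. With $R=\max_j\norm{A_j}\le w$ and $\rho=\sigma+R$, we have $\nu\le2w$ and $L(2w)=0$. Moreover, $\Wf-\Lambda$ is the model $A+\sum_jA_j\otimes s_j$ of \cite{BBvH}, with free semicircular $s_j$. Take $p=3\log(2d)$ in Theorem \ref{thm main}. If
\[
w\,\big(Ck\varepsilon^{-1}\log(2d)\big)^C\le\sigma,
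\]
then, with probability at least $1-1/d$, the spectrum of $W$ lies within $\varepsilon\sigma$ of the spectrum of that model.

The spectral inclusion of \cite{BBvH,BvH} requires the analogous smallness of $v$, where $v^2=\sup_{\norm B_2=1}\sum_j|\Tr(A_jB)|^2$. Suppose that $A_j=a_ja_j^*$ for a tight frame of unit vectors. Then $B=I/\sqrt d$ shows that $v\ge\sigma$, whereas $w\asymp\sigma/\sqrt d$ if the frame is a projective $2$-design.
\end{exa}

\section{Lower bounds}\label{sec lower}

The set $S$ is affected by values of the $Z_j$ that have arbitrarily small probability, so $W$ need not have eigenvalues near all of it. It does have eigenvalues near every part that carries enough spectral mass.

\begin{propo}\label{propo converse}
In the setting of Theorem \ref{thm main}, let $0<\varepsilon,\mu\le1$ and $E\in\mathbb R$. Suppose that, for some unit vector $u$, the spectral measure of $\Wf$ at $\iota u$ gives mass at least $\mu$ to $[E-\varepsilon\rho,E+\varepsilon\rho]$. Then
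\[
\prob\big(W\text{ has no eigenvalue in }[E-2\varepsilon\rho,E+2\varepsilon\rho]\big)\le\Big(\frac{2k}{\varepsilon\mu}\Big)^C\frac{\nu^2}{\rho^2}.
\]
\end{propo}

\begin{proof}
Let $\rho=1$ and $\eta=\varepsilon\mu/8$. By the pigeonhole principle, some interval $[x-\eta,x+\eta]$ with $|x-E|\le\varepsilon$ has mass at least $\mu\eta/(2\varepsilon)$. Hence $|\im\ip u{Mu}|\ge\mu/(4\varepsilon)$ at $z=x+i\eta$. On the event in the statement, $|\im\ip u{Gu}|\le\eta/\varepsilon^2=\mu/(8\varepsilon)$, and so $|\ip u{Du}|\ge\eta$. We apply Proposition \ref{propo bulk} with $p=2$ and $t=0$.
\end{proof}

We now show that the moment assumption of Theorem \ref{thm BY} cannot be weakened to boundedness.

\begin{propo}\label{propo collision}
Let $d=9n$. There are i.i.d.\ isotropic vectors $X_j\in\{-1,1\}^d$ with $\esp|\ip{X_j}u|^4\le3$ for all unit $u$, such that
\[
\liminf_{n\to\infty}\prob\big(\lambda_{\max}(\hat\Sigma)\ge(1+\sqrt{d/n})^2+2\big)>0.
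\]
\end{propo}

\begin{proof}
By \cite{ABI}, there are $d$ uniform $4$-wise independent signs on a uniform probability space with at most $Cd^2$ points. Take them as the coordinates of $X_1$. Its moments of order at most four are those of independent signs. Two of the $n$ samples coincide with probability at least $1-\exp(-\binom n2/(Cd^2))$, which is bounded away from zero. On this event, $\lambda_{\max}(\hat\Sigma)\ge2d/n=18$, while $(1+\sqrt{d/n})^2=16$.
\end{proof}

In this example $\Tr V/\rho^2\asymp d$ and $L(0)\le\nu^2\lesssim\rho^2/d$. Hence the term containing $L$ in Theorem \ref{thm main} cannot be dropped, and $L(t)/\rho^2$ cannot be replaced by a higher power of it.

\begin{remark}
Some power of the rank is also needed in $K$; compare the discussion of the weak variance in \cite[Section 8]{BBvH}. Let $W=Y_1\otimes I+I\otimes Y_2$, where $Y_1,Y_2$ are independent $N\times N$ Wigner matrices with entries $\pm N^{-1/2}$. This is a series as in Example \ref{exa series}, with $k=2N$, $\sigma=\sqrt2$ and $w\lesssim N^{-1/2}$. Yet $\lambda_{\max}(W)\to4$ in probability, while $2\sigma+R\to2\sqrt2$.
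\end{remark}

\end{document}
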